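# An Exponential Sample Threshold Separating Risk-Sensitive from Robust Adversarial RL: The Linear-Quadratic Case with Near-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear dynamics, quadratic cost and Gaussian noise, risk-sensitive reinforcement learning (RSRL) and robust adversarial reinforcement learning (RARL) have the same optimal policy, which Zhang, Yang and Wang learn by a model-free actor-critic method. We determine the price of dropping exact Gaussianity. The noise keeps its first two moments, but its log-density changes by an unknown $\eta$-Lipschitz function. The RARL solution does not change. For ergodic RSRL on any well-conditioned $d$-dimensional system with known matrices, and for fixed $\eta$, learning a Markov policy to small constant accuracy takes $\exp(D\pm O(\sqrt d))$ samples. Here $D=\Theta(d)$ is the Kullback–Leibler divergence between the stationary worst-case disturbance and the Gaussian noise. The lower bound holds even for smooth, strongly log-concave noise. For $1\le\eta=o(\sqrt d)$, we also find the leading term of the minimax error in estimating the optimal cost, at every exponential sample size below the threshold.

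## 1 Introduction

Exponential utility is a standard way to make an agent averse to risk, but it is awkward to optimize from data. Zhang et al. (2021b) replace it by a zero-sum game against a hypothetical adversary. In the linear-quadratic (LQ) setting, they give one model-free algorithm for both RSRL and RARL, with a sample size polynomial in the inverse accuracy.

Their analysis assumes Gaussian noise. For RARL this is a convenience, since the costs and the equilibrium of the game depend only on the first two moments of the noise. A model-free method for RSRL might be hoped to have a similar reach: start from the game policy, and use data to correct for the actual noise law.

We show that this takes exponentially many samples in the state dimension, and we find the exponent. The risk-sensitive cost depends on the noise density where the worst-case disturbance lives. In high dimension, samples almost never land there. Simulating the adversary does not help, because it moves the state and leaves the law of the noise unchanged.

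**Main Contribution.** We consider well-conditioned systems (Assumption 2.1) with $d$ states, $m$ inputs and known matrices. The noise has mean zero and identity covariance, and its log-density differs from the Gaussian one by an $\eta$-Lipschitz function. The learner draws $n$ samples and returns a Markov policy. The game's Riccati equation determines a number $D=\Theta(d)$, for which we prove three results.

- If $\eta\le\sqrt m$ and $\log n\le D-C(\eta+\eta^{-1})\sqrt d$, every learner has worst-case excess cost $\Omega(\eta^2)$. The RARL policy has excess cost $O(\eta^2)$ with no data.
- If $1\le\eta\le\sqrt d$ and $\log n\ge D+C_\varepsilon\eta\sqrt d$, excess cost $\varepsilon\eta^2$ is achievable.
- If $1\le\eta=o(\sqrt d)$, the minimax error in estimating the optimal cost is $\eta\mathcal W(\log n)+o(\eta\sqrt d)$, for an explicit function $\mathcal W$ that first vanishes at $D$.

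**Related Work.** The equivalence of Gaussian risk-sensitive control and LQ games is due to Jacobson (1973); see also Başar and Bernhard (2008). Polynomial sample bounds for finite-horizon LQ games appear in Zhang et al. (2021a) and Wu et al. (2023). Xu et al. (2024) bound the regret of the episodic Gaussian risk-sensitive regulator. None of these works learns a risk-sensitive policy under an unknown non-Gaussian noise law.

For tabular entropic-risk problems, there are lower bounds exponential in the product of the risk parameter and the horizon (Fei et al., 2020; Essakine and Vernade, 2026; Bahrami et al., 2026). They concern worst-case finite models. Our bounds apply to each well-conditioned LQ system and match in the leading constant of the exponent.

Wang et al. (2025) study robust control with known dynamics and unknown noise. For Wasserstein and Cressie–Read ambiguity sets, they obtain polynomial rates whose exponents do not depend on the dimension. Static estimation of robust and entropic risks is studied by Duchi and Namkoong (2021) and Sadana et al. (2024).

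The closest idea is that of Chatterjee and Diaconis (2018), who show that importance sampling needs about $e^{\mathrm{KL}}$ samples. We borrow their truncation of the likelihood ratio. Our lower bounds hold for all learners, and our threshold is in general smaller than their principle suggests for a Bellman backup (§5). We also use low-degree Hermite approximation, as in Klivans et al. (2008) and Kontonis et al. (2019), and the Gaussian Hölder inequality of Chen et al. (2015).

**Notation.** We write $|x|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, and $\|\cdot\|$ for the operator norm. The density of $N(0,\Omega)$ is $\phi_\Omega$, with $\phi=\phi_I$. Expectation and probability under this law are $\mathbb E_\Omega$ and $\mathbb P_\Omega$. Positive constants $c,C$ depend only on the number $\kappa$ in Assumption 2.1 and may change between occurrences. A constant $C_\star$ may depend on anything except the time horizon.

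## 2 Background

In this section, we introduce the two control problems, the worst-case disturbance, and the learning model.

### 2.1 RSRL and RARL in the LQ Setting

The dynamics and cost are
$$x_{t+1}=Ax_t+Bu_t+e_t,\qquad x_0=0,\qquad \bar c(x,u)=\tfrac12|x|_Q^2+\tfrac12|u|_R^2 .$$
Here $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, and the $e_t$ are i.i.d. with density $p$. The risk parameter is absorbed into $Q,R\succ0$. A *policy* is a sequence of Markov kernels $\pi_t(du\,|\,x)$, so it may be nonlinear, randomized and time-varying. RSRL minimizes
$$J_p(\pi)=\limsup_{T\to\infty}\frac1T\log\mathbb E\exp\sum_{t<T}\bar c(x_t,u_t),\qquad J_p^*=\inf_\pi J_p(\pi).$$

In RARL, an adversary adds $v_t$ to the next state and pays $|v_t|^2/2$, and the players compete over the expected average cost. This is the game of Zhang et al. (2021b, §2.3), normalized so that the penalty equals $D_{\mathrm{KL}}(N(v_t,I)\,\|\,N(0,I))$.

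For $0\preceq P\prec I$, put
$$M=(I-P)^{-1},\quad \widetilde P=PM=M-I,\quad H=R+B^\top\widetilde PB,\quad K=H^{-1}B^\top\widetilde PA. \tag{2.1}$$
The Riccati equation of the game is
$$P=\mathcal R(P):=Q+A^\top\widetilde PA-K^\top HK. \tag{2.2}$$
The map $\mathcal R$ is monotone. If (2.2) has a solution with $0\preceq P\prec I$, the iterates $\mathcal R^j(0)$ therefore increase to the smallest one, which we denote by $P$ from now on. The equilibrium is $u=-Kx$, $v=Lx$, where
$$A_K=A-BK,\qquad L=\widetilde PA_K,\qquad F=A_K+L=MA_K .$$
We write $\pi_K$ for the policy $u=-Kx$.

### 2.2 The Worst-Case Disturbance

Under Gaussian noise, the worst-case disturbance at state $x$ has law $N(Lx,M)$; see (B.1). The RARL adversary keeps only its mean. The stationary covariances of the state and of this disturbance are
$$\Sigma=\sum_{j\ge0}F^jM(F^j)^\top,\qquad \Gamma=M+L\Sigma L^\top .$$
Our threshold is $D=D(\Gamma)$, where
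$$D(\Omega)=D_{\mathrm{KL}}\big(N(0,\Omega)\,\|\,N(0,I)\big)=\tfrac12\big(\mathrm{Tr}(\Omega-I)-\log\det\Omega\big).$$

**Assumption 2.1.** Equation (2.2) has a solution with $0\preceq P\prec I$. For some $\kappa\ge2$, the norms of $B,R,R^{-1},Q^{-1}$ and $\Sigma$ are at most $\kappa$, and $B^\top B\succeq\kappa^{-2}I$.

Put $\rho=(1-1/\kappa)^{1/2}$. We have $F\Sigma F^\top=\Sigma-M\preceq\rho^2\Sigma$ and $A_K^\top PA_K\preceq P-Q\preceq\rho^2P$. It follows that
$$\|F^j\|+\|A_K^j\|\le C\rho^j,\qquad (1+\kappa^{-1})I\preceq\Gamma\preceq CI,\qquad cd\le D\le Cd. \tag{2.3}$$

**Example 2.2.** Take $A=\alpha I$, $B=R=I$ and $Q=(1-\alpha^2)\beta I$, with $|\alpha|<1$ and $0<\beta<1$. Then $P=\beta I$, $F=\alpha I$, $L=\alpha\beta I$, and
$$\Gamma=\gamma^2I,\qquad \gamma^2=\frac{1+\alpha^2\beta^2/(1-\alpha^2)}{1-\beta}.$$
Assumption 2.1 holds with $\kappa$ independent of $d$. For small $\beta$, so does the condition $Q\succ L^\top L$ of Zhang et al. (2021b).

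### 2.3 Learning with Unknown Noise

Let $\mathcal P_\eta$ be the set of densities $p=\phi e^h$ with mean zero and covariance $I$ such that $h$ is $\eta$-Lipschitz. All of them give the same RARL cost for each stable pair of linear policies, and the same equilibrium.

A *learner* knows $A,B,Q,R,\eta$, observes $n\ge1$ independent samples from $p\in\mathcal P_\eta$, and returns a policy $\widehat\pi$. It may randomize. Such a learner can simulate any $n$ transitions, with adaptive actions, resets and adversarial inputs. Our lower bounds therefore apply to model-free methods, including those with the simulator of Zhang et al. (2021b, §D).

## 3 A Change of Measure

In this section, we isolate the effect of $h$ on the cost. Write $a_t=u_t+Kx_t$ and consider the auxiliary system
$$w_t=Lx_t+\widetilde PBa_t+z_t,\qquad x_{t+1}=Fx_t+MBa_t+z_t,\qquad x_0=0, \tag{3.1}$$
with i.i.d. $z_t\sim N(0,M)$. It is the original system with $w_t$ in place of $e_t$. We denote its expectation by $\widetilde{\mathbb E}$. For Lipschitz $h$, define
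$$Y_T(h)=\sum_{t<T}\big(\tfrac12|a_t|_H^2+h(w_t)\big),\qquad \widetilde J_h(\pi)=\limsup_{T\to\infty}\frac1T\log\widetilde{\mathbb E}e^{Y_T(h)},\qquad J_0=\tfrac12\log\det M .$$

**Lemma 3.1 (Change of Measure).** For $p=\phi e^h\in\mathcal P_\eta$, every policy $\pi$ and every $\varsigma>0$,
$$\limsup_{T\to\infty}\frac1T\log\widetilde{\mathbb E}e^{Y_T(h)-\varsigma|x_T|^2}\le J_p(\pi)-J_0\le\widetilde J_h(\pi).$$

**Lemma 3.2 (Optimal Policy).** For $p=\phi e^h\in\mathcal P_\eta$, there is a stationary deterministic policy $\pi_h$ with $|a_t|\le C_0\eta$ and $J_p^*=J_p(\pi_h)=J_0+\widetilde J_h(\pi_h)$. Here $C_0\ge1$ depends only on $\kappa$.

We compare two perturbations by
$$\Delta_\theta(h,h')=\theta\log\mathbb E_\Gamma e^{|h-h'|/\theta}.$$

**Lemma 3.3 (Stability).** Let $h,h'$ be $\eta$-Lipschitz, and let $\pi$ satisfy $|a_t|\le C_0\eta$. For $0<\theta\le c$,
$$|\widetilde J_h(\pi)-\mathbb E_\Gamma h|\le C\eta^2,\qquad |\widetilde J_h(\pi)-\widetilde J_{h'}(\pi)|\le C\theta\eta^2+\Delta_\theta(h,h').$$

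The proofs are in §B.1–B.3. Applying these lemmas to $\pi_h$ and $\pi_K$ gives a guarantee that needs no data.

**Proposition 3.4.** For every $p=\phi e^h\in\mathcal P_\eta$,
$$|J_p^*-J_0-\mathbb E_\Gamma h|\le C\eta^2,\qquad J_p(\pi_K)-J_p^*\le C\eta^2 .$$

## 4 Reweighted Moment Matching

By Lemma 3.3, it suffices to learn $h$ under $N(0,\Gamma)$. In this section, we do so from low-degree moments. For $I\preceq\Omega\preceq\Gamma$, put
$$r_\Omega=\phi_\Omega/\phi,\qquad N_\Omega(w)=|w|_{I-\Omega^{-1}},\qquad \varrho_\Omega^2=\mathrm{Tr}(\Omega-I).$$
Let $\mathrm{He}_\nu$ be the orthonormal Hermite polynomials for $N(0,\Omega)$, and let $\Pi_k$ project onto degrees at most $k$. Given samples $e_1,\dots,e_n$, define
$$\widehat f=\sum_{|\nu|\le k}\Big(\frac1n\sum_{i=1}^n r_\Omega(e_i)\,\mathbf 1\{N_\Omega(e_i)\le\varrho_\Omega+s\}\,\mathrm{He}_\nu(e_i)\Big)\mathrm{He}_\nu . \tag{4.1}$$

**Lemma 4.1 (Moment Estimation).** Let $p=\phi e^h\in\mathcal P_\eta$, $b\ge\eta^2\ge1$ and $s=C\sqrt b$, with $C$ sufficiently large. Suppose that
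$$\log n\ge D(\Omega)+C\big(\sqrt{(k+b)d}+k+b\big).$$
Then $\|\widehat f-\Pi_ke^h\|_{L^2(\phi_\Omega)}\le e^{\mathbb E_\Omega h-b}$ with probability at least $0.9$.

**Lemma 4.2 (Moment Comparison).** Let $\eta\ge1$, $0<\theta\le1$, $b=C\eta^2/\theta^2$ and $k=\lceil2b/\theta^2\rceil$, with $C$ sufficiently large. If $h,h'$ are $\eta$-Lipschitz and $\|\Pi_k(e^h-e^{h'})\|_{L^2(\phi_\Gamma)}\le3e^{\mathbb E_\Gamma h-b}$, then $\Delta_\theta(h,h')\le C\theta\eta^2$.

The proofs are in §B.4 and §B.5.

**Algorithm 1** Reweighted Moment Matching

1. **Input:** samples $e_1,\dots,e_n$ and a parameter $\theta$. Set $\Omega=\Gamma$, take $b,k$ from Lemma 4.2, and take $s$ from Lemma 4.1.
2. **Initialization:** Fix a finite subset of $\mathcal P_\eta$ whose projections $\Pi_ke^h$ approximate all those of $\mathcal P_\eta$ within $\inf_{\mathcal P_\eta}e^{\mathbb E_\Gamma h-b}$ in $L^2(\phi_\Gamma)$.
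3. **Critic Step:** Compute (4.1). Select the member $\phi e^{\widehat h}$ of this subset whose projection is nearest to $\widehat f$.
4. **Actor Step:** Output the policy $\pi_{\widehat h}$ of Lemma 3.2.

The algorithm establishes a sample bound. We make no claim about its computational efficiency.

## 5 Main Results

Assumption 2.1 is in force throughout this section.

**Theorem 5.1 (Lower Bound).** Let $0<\eta\le\sqrt m$ and $\log n\le D-C(\eta+\eta^{-1})\sqrt d$. For every learner, there is a smooth $p\in\mathcal P_\eta$ with $\frac12I\preceq-\nabla^2\log p\preceq\frac32I$ such that
$$\mathbb P\big(J_p(\widehat\pi)-J_p^*\le c\eta^2\big)\le e^{-m/4}+0.01<0.8 .$$

*Proof.* See §A.1. □

By Proposition 3.4, the RARL policy is thus minimax optimal up to a constant factor throughout this range of sample sizes. Slightly above the range, the excess cost can be made small.

**Theorem 5.2 (Upper Bound).** Let $1\le\eta\le\sqrt d$, $0<\varepsilon<1$ and
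$$\log n\ge D+C\big(\eta\sqrt d/\varepsilon^2+\eta^2/\varepsilon^4\big).$$
For every $p\in\mathcal P_\eta$, Algorithm 1 with $\theta=c\varepsilon$ satisfies $J_p(\widehat\pi)-J_p^*\le\varepsilon\eta^2$ with probability at least $0.9$.

*Proof.* See §A.2. □

**Corollary 5.3.** Fix $\kappa$ and let $d\to\infty$.

(i) Fix $\eta>0$ and $0<\varepsilon\le c\min\{\eta,1\}^2$. Let $n^*$ be the least sample size at which some learner has excess cost at most $\varepsilon$, with probability at least $0.9$, for every $p\in\mathcal P_\eta$. Then $\log n^*=D+O(\sqrt d)$, with a constant depending on $\kappa,\eta,\varepsilon$.

(ii) Let $m=d$ and $\eta=c'\sqrt d$ for a small enough $c'=c'(\kappa)$. Then $J_p^*=O(d)$ on $\mathcal P_\eta$, while every learner with $n\le e^{D/2}$ has excess cost $\Omega(d)$, with probability at least $0.9$, for some $p\in\mathcal P_\eta$.

*Proof.* For (i), apply Theorem 5.1 to $\mathcal P_{\min\{\eta,1\}}$ and Theorem 5.2 to $\mathcal P_{\max\{\eta,1\}}$. For (ii), combine Theorem 5.1 with (2.3). The bound on $J_p^*$ follows from Proposition 3.4 and (A.3). □

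The exponent $D$ is not the penalty that the worst-case disturbance pays. That penalty, which is the scale suggested by importance sampling of each transition, is
$$\mathbb E_{x\sim N(0,\Sigma)}D_{\mathrm{KL}}\big(N(Lx,M)\,\|\,N(0,I)\big)=D+\tfrac12\log\det(\Gamma M^{-1}).$$
In Example 2.2, its ratio to $D$ tends to $(1+\alpha^2)/(1-\alpha^2)$ as $\beta\to0$. This ratio can be arbitrarily large.

Estimation of the cost improves gradually. Let $\mathfrak E_n$ be the infimum of the errors with which some estimator determines $J_p^*$, with probability at least $0.9$, for every $p\in\mathcal P_\eta$. Let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $\Gamma^{1/2}$, and define
$$\mathcal W(\ell)=\min_{s_1,\dots,s_d>0}\Big\{\Big(\sum_i(\gamma_i-s_i)^2\Big)^{1/2}:\ \tfrac12\sum_i(s_i^2-1-\log s_i^2)\le\max\{\ell,0\}\Big\}. \tag{5.1}$$
This function decreases from $\|\Gamma^{1/2}-I\|_{\mathrm F}=\Theta(\sqrt d)$ at $\ell=0$ to zero at $\ell=D$.

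**Theorem 5.4 (Cost Estimation).** For $1\le\eta\le\sqrt d$ and every $n$,
$$\eta\,\mathcal W(\log n+C\eta\sqrt d)-C\eta^2\le\mathfrak E_n\le\eta\,\mathcal W(\log n-C\eta\sqrt d)+C\eta^2 .$$
In particular, $|\mathfrak E_n-\eta\mathcal W(\log n)|\le C\eta^{3/2}d^{1/4}$. The same bounds hold for estimating $J_p(\pi_K)$.

*Proof.* See §A.3. □

## 6 Conclusion

RSRL and RARL coincide under Gaussian noise, but a Lipschitz change of the log-density separates their sample complexities exponentially. For a fixed perturbation size, the game policy of Zhang et al. (2021b) cannot be improved by more than a constant factor, in the worst case, until about $e^D$ samples are available. Our results concern a risk level that stays fixed as $d$ grows, and Markov output policies. They do not cover controllers that continue to learn after deployment.

## References

Bahrami, A., Mortensen, O. and Talebi, M. S. (2026). Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. *arXiv:2610.06931*.

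Başar, T. and Bernhard, P. (2008). *H-infinity optimal control and related minimax design problems*. Birkhäuser.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, **28** 1099–1135.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, **280** 643–689.

Duchi, J. and Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, **49** 1378–1406.

Essakine, A. and Vernade, C. (2026). Tight sample complexity bounds for entropic best policy identification. *arXiv:2605.13717*.

Fei, Y., Yang, Z., Chen, Y., Wang, Z. and Xie, Q. (2020). Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. In *NeurIPS*.

Jacobson, D. (1973). Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Transactions on Automatic Control*, **18** 124–131.

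Janson, S. (1997). *Gaussian Hilbert spaces*. Cambridge University Press.

Klivans, A., O'Donnell, R. and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. In *FOCS*.

Kontonis, V., Tzamos, C. and Zampetakis, M. (2019). Efficient truncated statistics with unknown truncation. In *FOCS*.

Ledoux, M. (2001). *The concentration of measure phenomenon*. American Mathematical Society.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer.

Sadana, U., Delage, E. and Georghiou, A. (2024). Mitigating optimistic bias in entropic risk estimation and optimization. *arXiv:2409.19926*.

Wang, S., Meng, J., Si, N., Blanchet, J. and Zhou, Z. (2025). Learning optimal distributionally robust stochastic control in continuous state spaces. *arXiv:2406.11281*.

Wu, J., Barakat, A., Fatkhullin, I. and He, N. (2023). Learning zero-sum linear quadratic games with improved sample complexity and last-iterate convergence. *arXiv:2309.04272*.

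Xu, W., Gao, X. and He, X. (2024). Regret bounds for episodic risk-sensitive linear quadratic regulator. *arXiv:2406.05366*.

Zhang, K., Zhang, X., Hu, B. and Başar, T. (2021a). Derivative-free policy optimization for linear risk-sensitive and robust control design: Implicit regularization and sample complexity. In *NeurIPS*.

Zhang, Y., Yang, Z. and Wang, Z. (2021b). Provably efficient actor-critic for risk-sensitive and robust adversarial RL: A linear-quadratic case. In *AISTATS*.

## A Proof of the Main Results

We first record three facts for $I\preceq\Omega\preceq\Gamma$. Gaussian concentration (Ledoux, 2001) gives, for $\eta$-Lipschitz $\psi$,
$$\log\mathbb E_\Omega e^{\psi}\le\mathbb E_\Omega\psi+C\eta^2,\qquad \mathrm{Var}_\Omega(\psi)\le C\eta^2. \tag{A.1}$$
The function $N_\Omega$ is $1$-Lipschitz, and $\mathbb E_\Omega N_\Omega^2=\varrho_\Omega^2\le Cd$. A direct calculation and (A.1) give
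$$\log r_\Omega=D(\Omega)+\tfrac12(N_\Omega^2-\varrho_\Omega^2),\qquad \mathbb P_\Omega(|N_\Omega-\varrho_\Omega|>s)\le Ce^{-cs^2}. \tag{A.2}$$
For $\phi e^h\in\mathcal P_\eta$, we have $\mathbb E_Ie^h=1$. Using (A.1), and coupling two Gaussians through one standard normal vector, we get
$$|\mathbb E_Ih|\le C\eta^2,\qquad |\mathbb E_\Omega h-\mathbb E_{\Omega'}h|\le\eta\|\Omega^{1/2}-\Omega'^{1/2}\|_{\mathrm F}. \tag{A.3}$$

We also need two lemmas, proved in §B.6 and §B.3 respectively.

**Lemma A.1 (Hiding a Perturbation).** Let $0<\eta\le\sqrt d$, $0<\tau<1$ and $I\preceq\Omega\preceq\Gamma$. Suppose that $|h^0(w)|\le\eta|w|$ everywhere, and that
$$\log r_\Omega(w)\ge\log(n/\tau)+C(1+\eta)\sqrt d\quad\text{whenever }h^0(w)\ne0 .$$
Then there is a smooth $\xi$ with $|\xi|,|\nabla\xi|,\|\nabla^2\xi\|\le\tau$ such that $p=\phi e^{h^0+\xi}$ is a density with mean zero and covariance $I$, and $\mathrm{TV}(p^{\otimes n},\phi^{\otimes n})\le\tau$.

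**Lemma A.2 (Information in One Time Step).** Run (3.1) with $z_t\sim N(\mu,M)$, under a policy with $\mathbb E|a_t|^2<\infty$. Let $X$ be either $x$ or $w$, and let $\bar X$ be the same process with $a\equiv0$ and $\mu=0$. For measurable $\psi_t$ of at most linear growth,
$$\sum_{t<T}\mathbb E\psi_t(X_t)\le C\sum_{t<T}\big(\mathbb E|a_t|^2+|\mu|^2\big)+\sum_{t<T}\log\mathbb Ee^{\psi_t(\bar X_t)} .$$

### A.1 Proof of Theorem 5.1

We choose small $c_1$, small $\theta$ and large $C_1$, in that order, and then the constants in the theorem. All depend only on $\kappa$. Within this proof, $c,C$ do not depend on these choices.

**Step 1: hard instances.** Put
$$\delta=c_1\eta/\sqrt m\le c_1,\qquad s=C_1(\eta+\eta^{-1}),\qquad G=P(I-F)^{-1}MB .$$
The singular values of $G$ lie in $[c,C]$. For $\sigma\in\{\pm1\}^m$, define
$$\zeta=-\delta G(G^\top G)^{-1}H\sigma,\qquad h^{\mathrm{lin}}(w)=\zeta^\top w .$$
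Then $G^\top\zeta=-\delta H\sigma$ and $|\zeta|\le C\delta\sqrt m=Cc_1\eta$.

We switch this linear function on only where samples are rare. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Fix a smooth, compactly supported $\omega$ with $\omega(t)=t$ on $[-1,1]$ and $0\le\omega(t)/t\le1$. Set
$$h^0(w)=s|\zeta|\;\omega\Big(\frac{\zeta^\top w}{s|\zeta|}\Big)\,\chi\Big(\frac{N_\Gamma(w)-\varrho_\Gamma}{s}\Big).$$
We have $\log n\ge0$ and $D\le\varrho_\Gamma^2/2\le C\sqrt d\,\varrho_\Gamma$. The hypothesis on $n$ thus ensures $\varrho_\Gamma\ge3s$. On the support of $h^0$, we therefore have $N_\Gamma\ge s$ and $\|\nabla^2N_\Gamma\|\le1/s$. For small $c_1$, it follows that
$$|\nabla h^0|\le C|\zeta|\le\eta/2,\qquad \|\nabla^2h^0\|\le C|\zeta|/s\le1/4 .$$

By (A.2), $\log r_\Gamma\ge D-2s\varrho_\Gamma$ on this support. The hypothesis on $n$ now allows us to apply Lemma A.1 with $\tau=\min\{\theta\eta^2/2,\eta/2,0.01\}$. We obtain $h=h^0+\xi$ and $p_\sigma=\phi e^h\in\mathcal P_\eta$, with the required Hessian bounds and
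$$\mathrm{TV}(p_\sigma^{\otimes n},\phi^{\otimes n})\le0.01. \tag{A.4}$$

Let $\mathcal B=\{|\zeta^\top w|>s|\zeta|\}\cup\{N_\Gamma<\varrho_\Gamma-s\}$. Then $|h-h^{\mathrm{lin}}|\le\tau+|\zeta^\top w|\mathbf 1_{\mathcal B}$ and $\mathbb P_\Gamma(\mathcal B)\le Ce^{-cs^2}$. For large $C_1$, Cauchy–Schwarz gives
$$\Delta_\theta(h,h^{\mathrm{lin}})\le\tau+C\theta e^{-cs^2+C\eta^2/\theta^2}\le\theta\eta^2. \tag{A.5}$$

**Step 2: the optimal cost.** Put $G_0=L(I-F)^{-1}$. Summing (3.1) and using $L=PF$ gives
$$\sum_{t<T}w_t=G\sum_{t<T}a_t+(I+G_0)\sum_{t<T}z_t-G_0x_T .$$
Let $\mu=M(I+G_0)^\top\zeta$ and $\lambda_\sigma=\frac12|\mu|_{M^{-1}}^2-\frac12|\delta\sigma|_H^2$. Note that $|\mu|\le C\delta\sqrt m$. Write $\mathbb E^\sigma$ for expectation in (3.1) when $z_t\sim N(\mu,M)$. Completing the squares gives, for any nonnegative path functional $\Phi$,
$$\widetilde{\mathbb E}\big[e^{Y_T(h^{\mathrm{lin}})}\Phi\big]=e^{T\lambda_\sigma}\,\mathbb E^\sigma\Big[\exp\Big(\tfrac12\sum_{t<T}|a_t-\delta\sigma|_H^2-\zeta^\top G_0x_T\Big)\Phi\Big]. \tag{A.6}$$
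The policy $a_t\equiv\delta\sigma$ therefore has $\widetilde J_{h^{\mathrm{lin}}}=\lambda_\sigma$. By Lemmas 3.1 and 3.3 and (A.5),
$$J^*_{p_\sigma}\le J_0+\lambda_\sigma+C\theta\eta^2. \tag{A.7}$$

**Step 3: a good policy must play near $\delta\sigma$.** Fix any policy $\pi$, and put
$$\mathcal E_T^\sigma=\frac1T\sum_{t<T}\mathbb E^\sigma|a_t-\delta\sigma|^2,\qquad g=h-h^{\mathrm{lin}} .$$
Apply Lemma 3.1 and (A.6) with $\Phi=\exp(\sum_{t<T}g(w_t)-\varsigma|x_T|^2)$. The two terminal terms in the exponent sum to at least $-2\varsigma|x_T|^2-C_\star$. Moreover,
$$|x_T|^2\le C\sum_{t<T}|a_t-\delta\sigma|^2+2|x_T'|^2,$$
where $x'$ is driven by the same $z_t$ and by $a_t\equiv\delta\sigma$. Its second moment is bounded in $T$.

Take $\varsigma$ small. If some $\mathcal E_T^\sigma$ is infinite, Jensen's inequality gives $J_{p_\sigma}(\pi)=\infty$, because $g$ grows at most linearly. Otherwise it gives
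$$J_{p_\sigma}(\pi)\ge J_0+\lambda_\sigma+\limsup_{T\to\infty}\Big(\frac{\mathcal E_T^\sigma}{4\kappa}-\frac1T\sum_{t<T}\mathbb E^\sigma|g(w_t)|\Big).$$
Apply Lemma A.2 with $\psi_t=|g|/\theta$. The covariance of $\bar w_t$ tends to $\Gamma$, so (A.5) bounds the last average by $C\theta(\mathcal E_T^\sigma+\eta^2)+o(1)$. With (A.7), we obtain for small $\theta$
$$J_{p_\sigma}(\pi)-J_{p_\sigma}^*\ge\frac1{8\kappa}\limsup_{T\to\infty}\mathcal E_T^\sigma-C\theta\eta^2 .$$
Put $c_2=c_1^2/(300\kappa)$ and require $C\theta\le c_2$. Let $\mathcal S(\pi)$ be the set of $\sigma$ for which the excess cost is at most $c_2\eta^2$. For all $\sigma\in\mathcal S(\pi)$ and all large $T$,
$$\mathcal E_T^\sigma\le\delta^2m/16. \tag{A.8}$$

**Step 4: one policy serves few instances.** Let $\widehat\sigma_t(x)=\mathbb E[\mathrm{sign}(a_t)\,|\,x_t=x]\in[-1,1]^m$. Since $\pi$ is Markov, this function does not depend on $\sigma$. Coordinatewise comparison gives $|a-\delta\sigma|^2\ge\delta^2(m-\langle\mathrm{sign}(a),\sigma\rangle)/2$. For $\sigma\in\mathcal S(\pi)$, (A.8) and Lemma A.2 then yield
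$$\frac{7m}8\le\frac1T\sum_{t<T}\mathbb E^\sigma\langle\widehat\sigma_t(x_t),\sigma\rangle\le C\delta^2m+\frac1T\sum_{t<T}\log\mathbb Ee^{\langle\widehat\sigma_t(\bar x_t),\sigma\rangle}.$$
Choose $c_1$ so that $C\delta^2\le1/8$. If $\mathcal S(\pi)$ is nonempty, average over it. Concavity of the logarithm, together with $2^{-m}\sum_\sigma e^{\langle v,\sigma\rangle}\le e^{m/2}$ for $v\in[-1,1]^m$, gives
$$\frac{7m}8\le\frac m8+\frac m2+\log\frac{2^m}{|\mathcal S(\pi)|}.$$
Hence $|\mathcal S(\pi)|\le2^me^{-m/4}$ for every $\pi$.

Finally, draw $\sigma$ uniformly. A learner given samples from $\phi$ has $\sigma\in\mathcal S(\widehat\pi)$ with probability at most $e^{-m/4}$. By (A.4), giving it samples from $p_\sigma$ adds at most $0.01$. Some $\sigma$ therefore satisfies the theorem. □

### A.2 Proof of Theorem 5.2

By (A.1) and (A.3), the projections $\Pi_ke^h$ form a bounded subset of a finite-dimensional space, and the tolerance in Algorithm 1 is positive. The finite subset therefore exists.

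The assumed sample size meets the condition of Lemma 4.1. On the event in that lemma, the triangle inequality gives
$$\|\Pi_k(e^{\widehat h}-e^h)\|_{L^2(\phi_\Gamma)}\le3e^{\mathbb E_\Gamma h-b}.$$
Lemma 4.2 then gives $\Delta_\theta(h,\widehat h)\le C\theta\eta^2$. Lemmas 3.1 and 3.2, applied to $\phi e^{\widehat h}$, give $\widetilde J_{\widehat h}(\pi_{\widehat h})\le\widetilde J_{\widehat h}(\pi_h)$. Using Lemma 3.3 twice,
$$J_p(\pi_{\widehat h})-J_0\le\widetilde J_h(\pi_{\widehat h})\le\widetilde J_{\widehat h}(\pi_h)+C\theta\eta^2\le\widetilde J_h(\pi_h)+2C\theta\eta^2 .$$
Since $\widetilde J_h(\pi_h)=J_p^*-J_0$, taking $\theta=c\varepsilon$ finishes the proof. □

### A.3 Proof of Theorem 5.4

By Proposition 3.4, it suffices to treat the estimation of $\mathbb E_\Gamma h$.

For $0<\ell<D$, the convex program (5.1) is strictly feasible and its constraint is active. Its minimizer satisfies $\gamma_i-s_i=\lambda(s_i-1/s_i)$ for some $\lambda>0$, so $1<s_i<\gamma_i$. Let $\Omega$ have the eigenvectors of $\Gamma$ and the eigenvalues $s_i^2$. With $\Theta=I-\Omega^{-1}$, we get
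$$D(\Omega)=\ell,\qquad \|\Gamma^{1/2}-\Omega^{1/2}\|_{\mathrm F}=\mathcal W(\ell),\qquad \Gamma^{1/2}=(I+\lambda\Theta)\Omega^{1/2}. \tag{A.9}$$
For $\ell\ge D$, take $\Omega=\Gamma$.

**Upper bound.** Put $\ell=\log n-C\eta\sqrt d$. If $\ell\le0$, estimate $\mathbb E_\Gamma h$ by zero and use (A.3). Otherwise, apply Lemma 4.1 with $k=0$ and $b=\eta^2$. Together with (A.1), it gives $|\log\widehat f-\mathbb E_\Omega h|\le C\eta^2$ with probability at least $0.9$. By (A.3), $|\mathbb E_\Omega h-\mathbb E_\Gamma h|\le\eta\mathcal W(\ell)$.

**Lower bound.** Put $\ell=\log n+C\eta\sqrt d$. We may assume $\ell<D$. Let $\mathrm d(w)$ be the distance from $w$ to the ellipsoid $\{N_\Omega\le\varrho_\Omega\}$. Weak duality gives
$$\mathrm d(w)^2\ge\min_y\big\{|w-y|^2+\lambda(N_\Omega(y)^2-\varrho_\Omega^2)\big\}.$$
The minimizer is $y=(I+\lambda\Theta)^{-1}w$. For $w\sim N(0,\Gamma)$, it has law $N(0,\Omega)$ by (A.9). Thus $\mathbb E_\Gamma\mathrm d^2\ge\mathcal W(\ell)^2$, and (A.1) gives $\mathbb E_\Gamma\mathrm d\ge\mathcal W(\ell)-C$.

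Outside the ellipsoid, $\log r_\Omega>\ell$ by (A.2). Apply Lemma A.1 to $h^0_\pm=\pm(\eta-\tau)\mathrm d$, with $\tau=1/(100d)$. This gives two members $\phi e^{h_\pm}$ of $\mathcal P_\eta$ whose $n$-sample laws are within $0.02$ in total variation, and
$$\mathbb E_\Gamma h_+-\mathbb E_\Gamma h_-\ge2\eta\mathcal W(\ell)-C\eta .$$
No estimator can be accurate to less than half this gap, with probability $0.9$, under both laws.

**The last bound.** As the value of a convex program, $\mathcal W$ is convex and nonincreasing on $[0,\infty)$. Since $s^2-1-\log s^2\ge(s-1)^2$, we have for $\ell,t\ge0$
$$\mathcal W(\ell)-\mathcal W(\ell+t)\le\mathcal W(0)-\mathcal W(t)\le\sqrt{2t}.$$
Take $t=C\eta\sqrt d$ and use $\eta\le\sqrt d$. □

## B Proof of Supporting Lemmas

### B.1 Proof of Lemma 3.1

For any $0\preceq P\prec I$, with the matrices in (2.1), completing squares gives
$$\phi(w)\,e^{|y+w|_P^2/2}=(\det M)^{1/2}\,e^{|y|_{\widetilde P}^2/2}\,\phi_M(w-\widetilde Py), \tag{B.1}$$
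$$\bar c(x,u)+\tfrac12|Ax+Bu|_{\widetilde P}^2=\tfrac12|x|_{\mathcal R(P)}^2+\tfrac12|u+Kx|_H^2. \tag{B.2}$$
Take $P=\mathcal R(P)$ and $y=Ax_t+Bu_t$, and multiply over time. For nonnegative $\Phi$,
$$\mathbb E\Big[e^{\sum_{t<T}\bar c(x_t,u_t)+|x_T|_P^2/2}\,\Phi(x_T)\Big]=e^{TJ_0}\,\widetilde{\mathbb E}\big[e^{Y_T(h)}\Phi(x_T)\big]. \tag{B.3}$$
The choice $\Phi=1$ proves the upper bound.

For the lower bound, put $P_j=\mathcal R^j(0)$. We claim that, from state $x$, every policy has $j$-step log-exponential cost at least $\frac12|x|_{P_j}^2-C_\star(1+|x|)$, with $C_\star$ depending on $j$. This is clear for $j=0$. Given the claim for $j$, apply (B.1) with $P_j$ and then Jensen's inequality. As $h$ is Lipschitz, the continuation cost after $y=Ax+Bu$ is at least $\frac12|y|^2_{\widetilde P_j}-C_\star(1+|y|)$. Adding $\bar c$, using (B.2) and minimizing over $u$ proves the claim for $j+1$.

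Fix $j$ with $P-P_j\preceq\varsigma I$. The last $j$ steps of a horizon $T+j$ then contribute at least $\frac12|x_T|_P^2-\varsigma|x_T|^2-C_\star$. Apply (B.3) with $\Phi(x)=e^{-\varsigma|x|^2}$. □

### B.2 Proof of Lemma 3.2

For Lipschitz $f$ and $z\sim N(0,M)$, define
$$\mathcal Q_f(x,a)=\tfrac12|a|_H^2+\log\mathbb E\exp\big(f(Fx+MBa+z)+h(Lx+\widetilde PBa+z)\big),\qquad \mathcal Tf=\min_a\mathcal Q_f .$$
The matrix $F$ contracts the norm $|\cdot|_{\Sigma^{-1}}$ by the factor $\rho$. So if $f$ is $\ell$-Lipschitz in this norm, then $\mathcal Tf$ is $(\rho\ell+C\eta)$-Lipschitz.

Take $\ell=C\eta/(1-\rho)$. The $\ell$-Lipschitz functions with $f(0)=0$ form a convex set, compact under locally uniform convergence. For such $f$,
$$\mathcal Q_f(x,a)-\mathcal Q_f(x,0)\ge|a|^2/(2\kappa)-C\eta|a|, \tag{B.4}$$
so all minimizers satisfy $|a|\le C_0\eta$. By dominated convergence, $f\mapsto\mathcal Tf-\mathcal Tf(0)$ is a continuous self-map of this set. The Schauder–Tychonoff theorem gives $f,\lambda$ with $\mathcal Tf=f+\lambda$. Let $\pi_h$ use a measurable minimizer.

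Put $\mathcal A_t=\mathcal Q_f(x_t,a_t)-f(x_t)-\lambda\ge0$. By (B.4), $|a_t|^2\le C(\mathcal A_t+\eta^2)$. Let $\widehat{\mathbb E}$ be the expectation obtained by tilting the conditional law of each $z_t$ by $e^{f(x_{t+1})+h(w_t)}$. Telescoping gives
$$\widetilde{\mathbb E}\big[e^{Y_T(h)}\Phi(x_T)\big]=e^{T\lambda}\,\widehat{\mathbb E}\big[e^{\sum_{t<T}\mathcal A_t-f(x_T)}\Phi(x_T)\big].$$
Each tilted conditional density is at most $C_\star e^{C\eta|z|}\phi_M(z)$. Also, $|x_T|\le C\sum_{t<T}\rho^{T-t}(|a_t|+|z_t|)$.

Under $\pi_h$, we have $\mathcal A_t=0$, and $\widehat{\mathbb E}e^{|f(x_T)|}$ is bounded in $T$ by convexity. Hence $\widetilde J_h(\pi_h)=\lambda$.

Under any policy,
$$|x_T|^2\le C\sum_{t<T}\mathcal A_t+C\eta^2+C\sum_{t<T}\rho^{T-t}|z_t|^2 .$$
For small $\varsigma$, the quantity $\sum_{t<T}\mathcal A_t-f(x_T)-\varsigma|x_T|^2$ is thus at least $-C_\star(1+\sum_{t<T}\rho^{T-t}|z_t|^2)$, whose mean is bounded in $T$. Jensen's inequality and Lemma 3.1 give $J_p(\pi)\ge J_0+\lambda$. The upper bound in Lemma 3.1 shows that $\pi_h$ attains this value. □

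### B.3 Proof of Lemmas A.2 and 3.3

We use Theorem 1(i) of Chen et al. (2015). If a centered Gaussian vector $(X_1,\dots,X_T)$ has covariance at most $q$ times its block diagonal, then for nonnegative measurable $f_t$,
$$\mathbb E\prod_tf_t(X_t)\le\prod_t\big(\mathbb Ef_t(X_t)^q\big)^{1/q}. \tag{B.5}$$
By (2.3), the sequences $(\bar x_t)_{t\ge1}$ and $(\bar w_t)_{t\ge0}$ have joint covariance at most $CI$, and their diagonal blocks are at least $I$. So (B.5) holds for both, with $q\ge1$ depending only on $\kappa$.

Next we express the control as a shift of the noise. The process $x$ is the same function of $(z_t+MBa_t)_t$ as $\bar x$ is of $(z_t)_t$. For $w$, define
$$x^0_{t+1}=A_Kx_t^0+w_t,\qquad x_0^0=0,\qquad y_t=\widetilde P\sum_{j\le t}A_K^{t-j}Ba_j .$$
Then $w_t=Lx_t^0+z_t+y_t$ and $x_{t+1}^0=Fx_t^0+z_t+y_t$. So $w$ is the same function of $z+y$ as $\bar w$ is of $z$. The shift $y_t$ is determined before $z_t$ is drawn. By (2.3),
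$$\sum_{t<T}|y_t|^2\le C\sum_{t<T}|a_t|^2,\qquad |y_t|\le C\max_{j\le t}|a_j| .$$

*Proof of Lemma A.2.* The chain rule and data processing bound the divergence between the path laws of $X$ and $\bar X$ by $C\sum_{t<T}(\mathbb E|a_t|^2+|\mu|^2)$. Apply the Donsker–Varadhan inequality to $\sum_t\psi_t(X_t)/q$, and then (B.5). The deterministic term $x_0=\bar x_0$ contributes equally to both sides. □

*Proof of Lemma 3.3.* Let $Z=\prod_{t<T}\phi_M(z_t+y_t)/\phi_M(z_t)$. After reweighting by $Z$, the process $w$ has the law of $\bar w$. Since $|y_t|\le C\eta$, we also have $\widetilde{\mathbb E}Z^{-1}\le e^{C\eta^2T}$. Cauchy–Schwarz and (B.5) give, for any Lipschitz $\psi$,
$$\limsup_{T\to\infty}\frac1T\log\widetilde{\mathbb E}e^{\sum_{t<T}\psi(w_t)}\le C\eta^2+\frac1{2q}\log\mathbb E_\Gamma e^{2q\psi}. \tag{B.6}$$
Here we used $\mathrm{Cov}(\bar w_t)\to\Gamma$. With (A.1), this gives $\widetilde J_h(\pi)\le\mathbb E_\Gamma h+C\eta^2$. For the reverse bound, drive $w$ and $\bar w$ by the same $z$. Then $|w_t-\bar w_t|\le C\eta$, and Jensen's inequality applies.

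For the second claim, put $g=h-h'$ and $\beta=4q\theta\le1$. Write
$$Y_T(h)=(1-\beta)\,Y_T(h')+\frac\beta2\cdot2Y_T(h')+\frac\beta2\cdot\frac2\beta\sum_{t<T}g(w_t).$$
Apply Hölder's inequality with these three weights, and bound the last two factors by (B.6). We get
$$\widetilde J_h(\pi)\le(1-\beta)\widetilde J_{h'}(\pi)+\beta(\mathbb E_\Gamma h'+C\eta^2)+\theta\log\mathbb E_\Gamma e^{g/\theta}.$$
Use the first claim for $h'$, and then exchange $h$ and $h'$. □

### B.4 Proof of Lemma 4.1

All norms are taken under $N(0,\Omega)$. Put $\bar h=\mathbb E_\Omega h$ and $\mathcal B=\{N_\Omega>\varrho_\Omega+s\}$. By (A.1) and (A.3),
$$\|e^h\|_4\le e^{\bar h+Cb},\qquad -\bar h\le C(b+\sqrt{bd}).$$
The mean of $\widehat f$ is $\Pi_k(e^h\mathbf 1_{\mathcal B^c})$. By Bessel's inequality and (A.2), the squared bias is at most
$$\|e^h\|_4^2\,\mathbb P_\Omega(\mathcal B)^{1/2}\le Ce^{2\bar h+Cb-cs^2}.$$

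On $\mathcal B^c$, we have $\log r_\Omega\le D(\Omega)+s\varrho_\Omega+s^2/2$. Hypercontractivity (Janson, 1997) gives $\|\mathrm{He}_\nu\|_4^2\le3^k$. The total variance is therefore at most
$$n^{-1}e^{D(\Omega)+s\varrho_\Omega+s^2/2}\,\|e^h\|_2\,3^k\binom{d+k}k .$$
Finally,
$$\binom{d+k}k=\sum_j\binom dj\binom kj\le\sum_j\frac{(dk)^j}{(j!)^2}\le e^{2\sqrt{dk}} .$$
The choices of $s$ and $n$ make the squared bias and the variance each at most $e^{2\bar h-2b}/20$. Markov's inequality finishes the proof. □

### B.5 Proof of Lemma 4.2

All expectations and norms are taken under $N(0,\Gamma)$. Subtract a common constant so that $\mathbb Eh=0$. The hypothesis at degree zero gives $|\mathbb Ee^h-\mathbb Ee^{h'}|\le1/2$. By (A.1), $|\mathbb Eh'|\le C\eta^2$ and $\|e^h\|_2+\|e^{h'}\|_2\le e^{C\eta^2}$.

Let $U$ be the Ornstein–Uhlenbeck operator at time $\theta^2$. Thus $Uf(w)=\mathbb E_{w'}f(w\cos\varphi_0+w'\sin\varphi_0)$, where $w'$ is an independent copy of $w$ and $\cos\varphi_0=e^{-\theta^2}$. In particular, $\varphi_0^2\le2\theta^2$. The operator multiplies the Hermite component of degree $j$ by $e^{-j\theta^2}$. Since $k\theta^2\ge2b$,
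$$\|U(e^h-e^{h'})\|_2\le3e^{-b}+e^{-2b+C\eta^2}\le4e^{-b}. \tag{B.7}$$

Put $\widetilde h=\log Ue^h$, and define $\widetilde h'$ likewise. Both are $\eta$-Lipschitz. By (A.1), $Uh\le\widetilde h\le Uh+C\theta^2\eta^2$.

We compare $Uh$ with $h$ by the rotation argument of Maurey and Pisier (Pisier, 1986). For $w_\varphi=w\cos\varphi+w'\sin\varphi$, the derivative $\dot w_\varphi$ is an independent copy of $w_\varphi$. For smooth $h$,
$$h(w_{\varphi_0})-h(w)=\int_0^{\varphi_0}\langle\nabla h(w_\varphi),\dot w_\varphi\rangle\,d\varphi .$$
Jensen's inequality gives $\mathbb Ee^{t(Uh-h)}\le e^{Ct^2\theta^2\eta^2}$ for all real $t$, and approximation extends this to Lipschitz $h$. Consequently,
$$\mathbb Ee^{3|h-\widetilde h|/\theta}+\mathbb Ee^{3|h'-\widetilde h'|/\theta}\le e^{C\eta^2}. \tag{B.8}$$

It remains to control $g=\widetilde h-\widetilde h'$. By (A.1), $\mathbb Ee^{6|g|/\theta}\le e^{C\eta^2/\theta^2}$. If $\widetilde h\ge-b/4$ and $|e^{\widetilde h}-e^{\widetilde h'}|\le e^{-b/2}$, then $|g|\le2e^{-b/4}\le\theta$. By Markov's inequality and (B.7), one of these two conditions fails with probability at most
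$$e^{-b/4+C\eta^2}+16e^{-b}\le e^{-b/8}.$$
Cauchy–Schwarz and the choice of $b$ now give $\mathbb Ee^{3|g|/\theta}\le e^3+1$. Combining this with (B.8) by Hölder's inequality yields $\log\mathbb Ee^{|h-h'|/\theta}\le C\eta^2$. □

### B.6 Proof of Lemma A.1

Let $(g_j)$ list the $O(d^2)$ polynomials
$$1,\qquad w_i,\qquad w_iw_l\ (i<l),\qquad w_i^2-1 .$$
Let $(f_j)$ list the corresponding functions
$$1,\qquad e^{1/2}\sin w_i,\qquad e\sin w_i\sin w_l,\qquad 1-e^{1/2}\cos w_i .$$
The $f_j$ and their first two derivatives are bounded by an absolute constant, and $\mathbb E_I[f_ig_j]=\mathbf 1\{i=j\}$.

Let $\ell$ be the assumed lower bound on $\log r_\Omega$ where $h^0\neq0$. Cauchy–Schwarz and (A.1) give
$$\int\phi\,|e^{h^0}-1|\,|g_j|\le e^{-\ell}\,\mathbb E_\Omega\big[e^{\eta|w|}|g_j|\big]\le e^{-\ell+C(1+\eta)\sqrt d}=:\tau_0 .$$
With a large enough constant in the hypothesis, $Cd^2\tau_0\le\tau/n$ for any prescribed $C$.

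We choose coefficients $\beta_i$ to solve
$$\int\phi\,e^{h^0}\Big(1+\sum_i\beta_if_i\Big)g_j=\int\phi\,g_j\qquad\text{for all }j .$$
The matrix of this linear system differs entrywise from the identity by $O(\tau_0)$, and its right-hand side has entries $O(\tau_0)$. It therefore has a solution with $\max_i|\beta_i|\le2\tau_0$.

Put $\xi=\log(1+\sum_i\beta_if_i)$. This function and its first two derivatives are bounded by $Cd^2\tau_0\le\tau$. The function $p=\phi e^{h^0+\xi}$ is a density with the required moments, and $\|p-\phi\|_{L^1}\le Cd^2\tau_0\le\tau/n$. Subadditivity of total variation over products completes the proof. □
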